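\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Lcal}{\mathcal{L}}

\title{Finitely Many Mixed Equilibria and No Welfare Ties:\\
Prevalent Among \(C^{2,\alpha}\) Games on Tori,\\ but Not Among \(C^\infty\) Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that whether almost every game with a continuum of actions has determinate mixed equilibria depends on the smoothness class, and that more smoothness can hurt. Let \(n\ge2\) players choose actions in a torus. For \(0<\alpha<1\), a prevalent set of \(C^{2,\alpha}\) games has finitely many mixed Nash equilibria, all finitely supported and regular, and no two with the same utilitarian welfare. Among \(C^\infty\) games this property is open and dense but not prevalent: given any bounded set of smooth perturbations, some smooth game attains, under each of them, every payoff vector in a cube at uncountably many equilibria. The same happens in \(C^s\), \(2\le s<\infty\), for every bounded finite-dimensional set of perturbations. Thus, in contrast with pure equilibria, welfare separation is finitely prevalent in none of these spaces. Finally, for \(2<s<3\) and \(t\ge2\), a single random \(C^t\) perturbation can almost surely remove the welfare ties of each \(C^s\) game if and only if \(t\le s\).
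\end{abstract}

\section{Intuition}\label{sec:intuition}

Let \(n\ge2\) players choose actions in a \(d\)-dimensional torus. A mixed equilibrium that uses \(m\) actions in total is described by \(dm\) coordinates and \(m-n\) probabilities. It satisfies \(dm\) first-order conditions and \(m-n\) indifference conditions. The counts agree, so equilibria should be isolated. A welfare tie between two of them is one equation too many.

For pure equilibria, Nehzati~\cite{nehzati} turned this count into a theorem: adding almost any cubic polynomial to a \(C^2\) game on open strategy sets removes all welfare ties. Pure equilibria need not exist, however, and that paper leaves mixed strategies aside.

For a mixed equilibrium with infinite support, both counts are infinite and their agreement means nothing. A game can let the opponent's probability number \(2k\) take care of condition number \(k\), leaving the odd-numbered probabilities free. The obstacle is that probabilities must be summable. A perturbation smoother than the game has little effect on the conditions at small scales, and summable adjustments can absorb it. A perturbation as rough as the game, and independent across scales and locations, disturbs every condition by a comparable amount. A unit of probability is then unlikely to repair many conditions at once.

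We prove both halves of this picture. For the property that mixed equilibria are finite in number and have distinct welfare, the outcome is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & generic & prevalent & finitely prevalent\\\hline
\(C^{2,\alpha}\), \(0<\alpha<1\) & yes & yes & no\\
\(C^\infty\) & yes & no & no\\
\(C^r\), \(r=2,3,\dots\) & yes & not decided here & no
\end{tabular}
\end{center}
The main results are the last two columns, proved in Theorems~\ref{thm:positive} and~\ref{thm:negative}. Prevalence asks for one distribution of perturbations, inside the space, that works for every base game in the space. It therefore allows no gap in smoothness between game and perturbation, and this is the difficulty in Theorem~\ref{thm:positive}.

We know of no earlier result that decides prevalence for mixed equilibria in these spaces. Almost every finite game has finitely many equilibria, by Wilson~\cite{wilson} and Harsanyi~\cite{harsanyi}. For \(C^2\) games on polyhedral strategy sets, Anderson and Zame~\cite{az} proved that finiteness of the set of \emph{pure} equilibria is finitely prevalent; see also Dubey~\cite{dubey}. Separable games have at least one finitely supported equilibrium, whereas a game of Gross with rational payoffs has the Cantor measure as its only optimal strategy; see Stein, Ozdaglar, and Parrilo~\cite{sop}. Wang and Chizat~\cite{wc} take finite support and nondegeneracy as hypotheses when analyzing an algorithm for smooth zero-sum games.

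Several tools are borrowed. Prevalence is due to Christensen~\cite{christensen} and to Hunt, Sauer, and Yorke~\cite{hsy}. Random multiscale series have been used to prove prevalent irregularity of H\"older functions~\cite{cn}. Lemma~\ref{lem:cover} uses Maurey's sampling argument~\cite{pisier}. Once supports are known to be finite, we follow the transversality arguments of \cite{harsanyi,nehzati}. The failure of infinite equation counting is familiar from overlapping-generations economies~\cite{kl}.

\section{Setup}\label{sec:setup}

Fix \(n\ge2\) and \(d\ge1\), and let \(X:=\R^d/\Z^d\). Player indices are taken modulo \(n\). We write \(|\cdot|\) for the maximum norm and the induced distance on tori, \(\|\cdot\|\) for the Euclidean or spectral norm, and \(B(r)\) for the Euclidean ball of radius \(r\) about zero. For \(2\le s\le\infty\), let
\[
\U^s:=C^s(X^n,\R)^n
\]
with its usual topology. For noninteger \(s\), \(C^s\) is the H\"older space; thus \(C^{2+\alpha}=C^{2,\alpha}\).

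A \emph{profile} \(\mu=(\mu_1,\dots,\mu_n)\) consists of Borel probability measures on \(X\) and is identified with their product. Profiles form a compact metrizable space under weak convergence. Set
\[
V_i^{u,\mu}(x):=\int u_i(x,x_{-i})\,d\mu_{-i},\qquad
v_i(u,\mu):=\int u_i\,d\mu,\qquad
W(u,\mu):=\sum_i v_i(u,\mu).
\]
The profile is a Nash equilibrium if each \(\mu_i\) is supported on maximizers of \(V_i^{u,\mu}\). It is \emph{stationary} if, for each \(i\),
\begin{equation}\label{eq:stationary}
\supp\mu_i\subseteq\{x:V_i^{u,\mu}(x)=v_i(u,\mu),\ \nabla V_i^{u,\mu}(x)=0\}.
\end{equation}
Every Nash equilibrium is stationary. The map \((u,\mu)\mapsto V_i^{u,\mu}\in C^2(X)\) is continuous, and every support point of a weak limit is a limit of support points. Hence stationarity is a closed condition on \((u,\mu)\).

For support sizes \(\mathbf m=(m_1,\dots,m_n)\) with sum \(m\), let \(\Theta_{\mathbf m}\) be the manifold of lists \(\theta=(x_{ia},w_{ia})\), where each player's points \(x_{ia}\) are distinct and that player's real weights \(w_{ia}\) sum to one. Compute \(V_i\) from the signed measures \(\sum_a w_{ia}\delta_{x_{ia}}\), and define
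\[
\Psi(u,\theta):=\Bigl(\bigl(\nabla V_i(x_{ia})\bigr)_{i,a},\
\bigl(V_i(x_{ia})-V_i(x_{i1})\bigr)_{i,\,a\ge2}\Bigr).
\]
Then \(\Psi(u,\cdot)\) is a \(C^1\) map between manifolds of dimension \((d+1)m-n\). A zero is \emph{degenerate} if some weight vanishes, some \(\nabla^2V_i(x_{ia})\) is singular, or \(D_\theta\Psi\) is singular.

\begin{definition}[Regularity]
A stationary profile is \emph{regular} if it is finitely supported, equality holds in \eqref{eq:stationary}, and the corresponding zero of \(\Psi\) is nondegenerate. Let \(\Reg\subseteq\U^2\) be the set of games all of whose stationary profiles are regular. Let \(\G\subseteq\Reg\) consist of those in which distinct stationary profiles have distinct welfare.
\end{definition}

A subset of \(\U^s\) is \emph{prevalent} if it contains a Borel set \(A\) for which there is a random \(p\in\U^s\), with compactly supported law, such that
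\[
\Pr(u+p\in A)=1\qquad\text{for every }u\in\U^s.
\]
We call \(p\) a \emph{probe}. The set is \emph{finitely prevalent} if \(p\) can be taken uniform on a ball of a finite-dimensional subspace. Complements of prevalent sets are \emph{shy}. In a complete metric linear space, prevalent sets are dense and countable unions of shy sets are shy~\cite{hsy}.

Fix a smooth \(\chi:\R^d\to[0,1]\), equal to one on \(|y|\le1/8\) and supported in \(|y|<1/4\). Functions supported in an open cube of side one are also regarded as functions on \(X\). Put \(\varrho(x):=(\sum_a\sin^2\pi x_a)^{1/2}\), which is comparable to \(|x|\) on \(X\).

\section{No welfare ties}\label{sec:positive}

Throughout this section, \(0<\alpha<1\).

\subsection{The probe and the size of supports}

Let \(Z_j:=2^{-j-3}\Z^d/\Z^d\) and \(\omega_j:=1/\log(e+j)\). Let \(\xi_{ijz}\) be polynomials of degree at most two on \(\R^d\), all of whose coefficients are independent and uniform on \([-1,1]\). Define
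\begin{equation}\label{eq:probe}
f_i(x_i):=\sum_{j\ge0}\omega_j\,2^{-(2+\alpha)j}
\sum_{z\in Z_j}(\chi\,\xi_{ijz})\bigl(2^j(x_i-z)\bigr).
\end{equation}
Each player's perturbation depends only on that player's action. The supports at level \(j\) have bounded overlap, so the derivatives of order \(a\le3\) of that level are \(O(\omega_j2^{(a-2-\alpha)j})\). To estimate a H\"older quotient at \(x,x'\), split the series where \(2^{-j}\approx|x-x'|\). This shows that the levels \(j\ge J\) sum to a function of \(C^{2,\alpha}\) norm \(O(\omega_J)\), uniformly in the coefficients. Therefore the law of \(f\) has compact support in \(\U^{2+\alpha}\).

\begin{proposition}[Supports are small]\label{prop:support}
For each \(R\) there is \(C=C(n,d,\alpha,R)\) such that, whenever \(\|u\|_{C^{2,\alpha}}\le R\) and \(M\ge1\),
\[
\Pr\Bigl(u+f\text{ has a stationary profile with }\sum_i\#\supp\mu_i\ge M\Bigr)\le C\,M^{-M/9}.
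\]
\end{proposition}

The profiles with at least \(M\) support points form an open, hence \(\sigma\)-compact, set. Since stationarity is closed, the games having such a stationary profile form an \(F_\sigma\) set. In particular, the event above is measurable.

We will describe supports by forests. Fix \(J\ge1\) and put \(\delta:=2^{-J}\). A \emph{labeled forest} consists of one rooted tree for each player, with a level \(j_k\in\{0,\dots,J\}\) at each vertex \(k\). Roots have level zero. Every other vertex \(k\) has a higher level than its parent, which we denote by \(k'\). For a forest with \(m\) vertices, set
\[
\rho_k:=2^{-j_k},\qquad L:=4\lceil m^{1/4}\rceil,\qquad h:=\delta/L.
\]
The \emph{grid} is \(h\Z^d/\Z^d\). The symbol \(\prod'\) denotes a product over nonroot vertices, and \(d_1\) is the Wasserstein distance of order one. Constants \(C\) in this subsection depend only on \(n,d,\alpha,R\) and may change from line to line.

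The next lemma says that gaining the factor \(L\) in precision costs only a factor \(C^m\), provided that errors are measured on average.

\begin{lemma}[Covering the profiles]\label{lem:cover}
Attach grid points \(x_k\) to a labeled forest, with \(|x_k-x_{k'}|\le3\rho_k\). Let \(\Phi:X^n\to\R^N\), \(N\le(d+1)m\), have \(1\)-Lipschitz coordinates. Consider the profiles in which each player's support lies within \(\delta+h\) of that player's points \(x_k\). They can be divided into at most \(C^m\prod'(\rho_k/\delta)\) classes such that, for \(\mu,\nu\) in the same class,
\[
d_1(\mu,\nu)\le C\delta,\qquad
\Bigl\|\int\Phi\,d(\mu-\nu)\Bigr\|_{\ell^1}\le Cmh.
\]
\end{lemma}

\begin{proof}
A probability vector on one tree is determined by its nonroot weights \(w\), which lie in the unit \(\ell^1\) ball. For nonroot \(k\), let \(a_k(w)\) be the total weight of \(k\) and its descendants. The linear map \(w\mapsto a\) has determinant one, and \(\|w\|_{\ell^1}\le2\|a\|_{\ell^1}\). In the norm \(\sum_k\rho_k|a_k|\), the ball of radius \(\delta/2\) therefore lies in the unit \(\ell^1\) ball and has \(\prod'(\delta/2\rho_k)\) times its volume. Comparing volumes, the probability vectors have a \(\delta\)-net in this norm with at most \(\prod'(4\rho_k/\delta)\) elements. Moving mass along edges shows that \(d_1\) is at most three times this norm.

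Given \(\mu\), let \(\bar\mu\) be obtained by moving each action to a nearest grid point. It is supported on the set \(Y\) of action profiles in which each player uses a grid point within \(2\delta\) of one of that player's points. Here \(\#Y\le(m(4L+1)^d)^n\). There is a profile \(\hat\mu\) of net elements with \(d_1(\bar\mu,\hat\mu)\le5n\delta\). An optimal coupling gives \(\int\Phi\,d(\bar\mu-\hat\mu)=5n\delta\,\zeta\), where \(\zeta\) is a convex combination of zero and the vectors
\[
\frac{\Phi(y)-\Phi(\tilde y)}{|y-\tilde y|},\qquad y\ne\tilde y\in Y.
\]
Their coordinates lie in \([-1,1]\). Draw \(L^2\) of them independently with mean \(\zeta\). Each coordinate of the average has standard deviation at most \(1/L\). Hence some such average is within \(N/L\) of \(\zeta\) in \(\ell^1\).

Classify \(\mu\) by \(\hat\mu\) and this average. The number of possible averages is at most
\[
\bigl((\#Y)^2+1\bigr)^{L^2}\le\exp(C\sqrt m\log m)\le C^m.
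\]
Since \(d_1(\mu,\bar\mu)\le h\), both estimates follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
\emph{Step 1: the forest of a profile.}
Let \(\mu\) be stationary for \(u+f\). In each \(\supp\mu_i\), choose nested maximal \(2^{-j}\)-separated subsets for \(j=0,\dots,J\). The first is a single point, because \(X\) has diameter \(1/2\). Give each chosen point the level at which it first appears, and take as its parent a nearest point of the preceding subset. This yields a labeled forest with points \(x_k^*\). Distinct points of one player satisfy \(|x_k^*-x_l^*|\ge\min(\rho_k,\rho_l)\), and the player's support lies within \(\delta\) of them. A shortest lift \(D_k^*\in\R^d\) of \(x_k^*-x_{k'}^*\) satisfies \(\rho_k\le|D_k^*|\le2\rho_k\).

Let \(\bar\rho_k\) be the smallest \(\rho_l\) among the children \(l\) of \(k\), with \(\bar\rho_k:=\rho_k\) at leaves. Put
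\[
S:=\sum_k\log_2(\rho_k/\bar\rho_k),\qquad q:=d(d+1)/2,\qquad c:=1+d+q.
\]
Every level is at most \(S\). We claim that the event that a given labeled forest arises in this way is contained in an event of probability at most
\begin{equation}\label{eq:forest}
C^m\,m^{-m/4}\,2^{-\alpha S}\,\bigl(\log(e+S)\bigr)^{cm}.
\end{equation}

\emph{Step 2: discretized conditions.}
At a vertex of player \(i\), write \(V:=V_i^{u+f,\mu}\), so that \(\|V\|_{C^{2,\alpha}}\le C\). Choose grid points \(x_k\) within \(h\) of \(x_k^*\), and lifts \(D_k\in h\Z^d\) of \(x_k-x_{k'}\) with \(|D_k-D_k^*|\le2h\). Round the entries of \(\nabla^2V(x_k)\) to multiples of \(\delta^\alpha\), obtaining a symmetric matrix \(H_k\). For nonroot \(k\) and a function \(g\) on \(X\), define
\begin{align*}
T_kg&:=\rho_k^{-1-\alpha}\Bigl(g(x_k)-g(x_{k'})-\tfrac12\bigl(\nabla g(x_k)+\nabla g(x_{k'})\bigr)\cdot D_k\Bigr),\\
G_kg&:=\rho_k^{-\alpha}\bigl(\nabla g(x_k)-\nabla g(x_{k'})\bigr),\\
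M_k&:=I+\rho_k^{-\alpha}(H_{k'}^2)^{1/2}.
\end{align*}
At roots, set \(T_k:=0\), \(G_kg:=\nabla g(x_k)\), and \(M_k:=I\). Since \(2h\le\delta/2\),
\begin{equation}\label{eq:D1}
|D_k|\le3\rho_k,\qquad |x_k-x_l|\ge\tfrac12\min(\rho_k,\rho_l)\quad\text{for \(k\ne l\) in one tree}.
\end{equation}
In particular, \(T_k\) and \(G_k\) have norm at most \(C\) on \(C^{1,\alpha}(X)\).

Both \(x_k^*\) and \(x_{k'}^*\) are critical points of \(V\), so Taylor's formula gives \(\|H_{k'}D_k^*\|\le C\rho_k^{1+\alpha}\). With \(\sigma_{\min}\) the least singular value, it follows that
\begin{gather}
\|H_k\|\le C,\qquad \|H_k-H_{k'}\|\le C\rho_k^\alpha,\qquad
\sigma_{\min}(H_{k'})\le C\rho_k^\alpha,\label{eq:D2}\\
D_k\in M_k^{-1}B(C\rho_k)+B(Ch).\label{eq:D3}
\end{gather}
Call any list of grid points, lifts, and rounded matrices satisfying \eqref{eq:D1}--\eqref{eq:D3} a \emph{design}. The set of designs does not depend on \(f\).

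We also have
\begin{equation}\label{eq:conditions}
|T_kV|\le Ch,\qquad G_kV\in M_kB(Ch),\qquad
\|\nabla^2V(x_k)-H_k\|\le C\delta^\alpha.
\end{equation}
These are immediate at roots, and the third holds by rounding. For the first, consider
\[
(x,D)\longmapsto V(x+D)-V(x)-\tfrac12\bigl(\nabla V(x+D)+\nabla V(x)\bigr)\cdot D.
\]
It vanishes at \((x_{k'}^*,D_k^*)\) by stationarity. Its gradients in \(x\) and \(D\) are
\begin{gather*}
\nabla V(x+D)-\nabla V(x)-\tfrac12\bigl(\nabla^2V(x+D)+\nabla^2V(x)\bigr)D,\\
\tfrac12\bigl(\nabla V(x+D)-\nabla V(x)-\nabla^2V(x+D)D\bigr),
\end{gather*}
and both are \(O(|D|^{1+\alpha})\). Its value at \((x_{k'},D_k)\) is thus \(O(h\rho_k^{1+\alpha})\). For the second condition, expand \(\nabla V\) at the two critical points to get
\[
\nabla V(x_k)-\nabla V(x_{k'})=H_{k'}(D_k-D_k^*)+O(h\rho_k^\alpha).
\]

\emph{Step 3: fixing the opponents.}
Fix a design. Let \(\Phi(y)\) list \(T_k\) and \(G_k\) applied to \(u_i(\cdot,y_{-i})\), for all players \(i\) and their vertices \(k\). The map \(y\mapsto u_i(\cdot,y_{-i})\) is Lipschitz into \(C^{1,\alpha}(X)\), so the coordinates of \(\Phi\) are \(C\)-Lipschitz. Apply Lemma~\ref{lem:cover} to \(\Phi/C\) and select one profile from each class. These selections do not depend on \(f\).

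Let \(\nu\) represent the class of \(\mu\), and put \(\widetilde V:=V_i^{u,\nu}+f_i\). Since \(d_1(\mu,\nu)\le C\delta\), Jensen's inequality gives \(\|\nabla^2(V-\widetilde V)\|_\infty\le C\delta^\alpha\). By the lemma and \eqref{eq:conditions}, there are positive integers \(A_k\) with \(\sum_kA_k\le Cm\) such that
\begin{equation}\label{eq:frozen}
|T_k\widetilde V|\le CA_kh,\qquad G_k\widetilde V\in M_kB(CA_kh),\qquad
\|\nabla^2\widetilde V(x_k)-H_k\|\le C\delta^\alpha.
\end{equation}

\emph{Step 4: the probability of \eqref{eq:frozen}.}
Fix the design, \(\nu\), and \((A_k)\). Order the vertices by level. To a vertex \(k\) of player \(i\), attach \(\xi_k:=\xi_{ij_kz}\), where \(z\in Z_{j_k}\) satisfies \(|x_k-z|\le\rho_k/16\). The corresponding term of \eqref{eq:probe} is supported within \(5\rho_k/16\) of \(x_k\). By \eqref{eq:D1}, different vertices receive different polynomials, and \(\xi_k\) does not enter the conditions at earlier vertices.

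Condition on all unattached polynomials and reveal the \(\xi_k\) in order. Near \(x_k\), the term of \(\xi_k\) equals \(\omega_{j_k}\rho_k^{2+\alpha}\xi_k((x-z)/\rho_k)\). For nonroot \(k\), the triple
\[
\bigl(\rho_k^{-1}T_k\widetilde V,\ \rho_k^{-1}G_k\widetilde V,\ \rho_k^{-\alpha}\nabla^2\widetilde V(x_k)\bigr)\in\R^c
\]
is therefore a known vector plus \(\omega_{j_k}\) times a linear function of the coefficients of \(\xi_k\). This linear map is triangular when the coefficients are ordered by degree, and it and its inverse have norm at most \(C\). So the triple has conditional density at most \(C\omega_{j_k}^{-c}\), supported in a ball of radius \(C\). At roots the same holds for the last two entries.

Let \(t_{k1},\dots,t_{kd}\) be the eigenvalues of \((h/\rho_k)M_k\). Multiplying conditional probabilities, \eqref{eq:frozen} holds at all vertices with probability at most
\begin{equation}\label{eq:onecode}
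C^m\bigl(\log(e+S)\bigr)^{cm}\;
{\prod}'\frac h{\rho_k}\;
\prod_k\Bigl[A_k^{d+1}\Bigl(\frac\delta{\rho_k}\Bigr)^{\alpha q}\prod_{a=1}^d\min(1,t_{ka})\Bigr].
\end{equation}

\emph{Step 5: summation for one forest.}
We sum \eqref{eq:onecode} over four choices in turn.

There are at most \(2^{Cm}\) lists \((A_k)\), and each has \(\prod_kA_k\le C^m\) by the inequality of arithmetic and geometric means.

There are at most \(C^m\prod'(\rho_k/\delta)\) choices of \(\nu\). Together with the factor \(\prod'(h/\rho_k)\), they contribute \(C^mL^{-(m-n)}\le C^mm^{-m/4}\).

Given the matrices, \eqref{eq:D3} leaves at most \(C\prod_a(1+1/t_{ka})\) choices of \(D_k\). The same bound holds for the position of a root. These choices determine all positions. Since \((1+1/t)\min(1,t)\le2\), they contribute \(C^m\).

Finally, choose the matrices from the roots downward. By \eqref{eq:D2}, \(H_k\) lies in a given ball of radius \(C\rho_k^\alpha\). At most \(C(\rho_k/\delta)^{\alpha(q-1)}\) lattice lines parallel to the identity matrix meet this ball. Each carries at most \(C(\bar\rho_k/\delta)^\alpha\) admissible matrices. This is clear at a leaf, and elsewhere it follows from \(\sigma_{\min}(H_k)\le C\bar\rho_k^\alpha\). Together with the factors \((\delta/\rho_k)^{\alpha q}\), the matrices contribute \(C^m\prod_k(\bar\rho_k/\rho_k)^\alpha=C^m2^{-\alpha S}\). This proves \eqref{eq:forest}.

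\emph{Step 6: summation over forests.}
Order the children of each vertex by level. There are at most \(4^m\) ordered forests with \(m\) vertices. At each nonroot vertex, record the increase in level from the preceding sibling, or from the parent if there is no preceding sibling. These nonnegative integers determine the levels, and their sum is \(S\). Hence the sum of \(2^{-\alpha S/2}\) over labeled forests with \(m\) vertices is at most \(C^m\). Also
\[
\bigl(\log(e+S)\bigr)^{cm}2^{-\alpha S/2}\le C^m(1+S)^{m/8}2^{-\alpha S/2}\le C^mm^{m/8}.
\]
So the sum of \eqref{eq:forest} over forests with at least \(M\) vertices is at most \(\sum_{m\ge M}C^mm^{-m/8}\le CM^{-M/9}\), uniformly in \(J\). A profile with at least \(M\) support points gives such a forest for all large \(J\). Fatou's lemma completes the proof.
\end{proof}

\subsection{Hermite interpolation and regularity}

Trigonometric polynomials of a degree depending only on \(m\) and \(d\) realize arbitrary second-order jets at any \(m\) distinct points \(x_1,\dots,x_m\in X\). To prescribe the jet at \(x_k\) without affecting the others, multiply \(\prod_{l\ne k}\varrho(x-x_l)^4\) by a quadratic polynomial in the functions \(\sin2\pi(x-x_k)_a\).

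\begin{lemma}[No degenerate zeros]\label{lem:sard}
Fix \(\mathbf m\). Let \(P\) be the space of perturbations \((p_i(x_i))_i\) by trigonometric polynomials of degree at most \(N\), where \(N\) is large in terms of \(\mathbf m\) and \(d\). For every \(u\in\U^2\) and almost every \(p\in P\), the map \(\Psi(u+p,\cdot)\) has no degenerate zero in \(\Theta_{\mathbf m}\).
\end{lemma}

\begin{proof}
By interpolation, \(p\mapsto\Psi(u+p,\theta)\) is affine and onto for every \(\theta\). Thus \(\Sigma:=\{(\theta,p):\Psi(u+p,\theta)=0\}\) is a \(C^1\) manifold of dimension \(\dim P\), and an affine bundle over \(\Theta_{\mathbf m}\). A weight vanishes only on a null subset of the base. A Hessian is singular only on a null subset of each fiber, because we can add multiples of the identity to it while fixing all values and gradients at the points \(x_{ia}\). The projection \(\Sigma\to P\) maps these null sets to null sets. Its critical points are the zeros at which \(D_\theta\Psi\) is singular, and their image is null by Sard's theorem.
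\end{proof}

Let \(\Reg_m\subseteq\Reg\) consist of the games whose stationary profiles all have at most \(m\) support points.

\begin{lemma}[Stability]\label{lem:stable}
Each game in \(\Reg\) has finitely many stationary profiles. The sets \(\Reg\), \(\Reg_m\), and \(\G\) are open in \(\U^2\).
\end{lemma}

\begin{proof}
Let \(u^r\to u\in\Reg\) in \(\U^2\), and let \(\mu^r\) be stationary for \(u^r\). Pass to a subsequence with \(\mu^r\to\mu\). Then \(\mu\) is stationary for \(u\), hence regular. Critical points of \(V_i^{u^r,\mu^r}\) with value \(v_i(u^r,\mu^r)\) can accumulate only on \(\supp\mu_i\). For large \(r\), at most one lies near each atom of \(\mu_i\), because the Hessian there is nonsingular. By weak convergence one does, and it carries positive mass.

Thus \(\mu^r\) is eventually regular, with the same support sizes as \(\mu\) and with parameters converging to those of \(\mu\). By the implicit function theorem, \(\Psi(u^r,\cdot)\) has only one zero near those parameters. Taking \(u^r=u\) shows that stationary profiles are isolated, and compactness makes them finite in number. Openness of \(\Reg\) and \(\Reg_m\) follows as well. By the same uniqueness, distinct tied profiles of \(u^r\) converge along a subsequence to distinct tied profiles of \(u\). Hence \(\G\) is open.
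\end{proof}

\begin{lemma}[Breaking ties]\label{lem:ties}
For each \(m\) there is a finite-dimensional space \(P_m\subseteq\U^\infty\) such that \(\Reg_m+P_m=\Reg_m\) and, for every \(u\in\Reg_m\), almost every game in \(u+P_m\) lies in \(\G\).
\end{lemma}

\begin{proof}
Add \(g_{i+1}(x_{i+1})\) to \(u_i\), where the \(g_i\) range over trigonometric polynomials of a degree that interpolates at \(2m\) points. This changes neither the stationary profiles nor their regularity. It changes the welfare difference of two distinct stationary profiles \(\mu,\nu\) by \(\sum_i\int g_i\,d(\mu_i-\nu_i)\), a nonzero linear functional of \(g\). Ties therefore occur only on finitely many affine hyperplanes.
\end{proof}

\subsection{Application to welfare ties}

\begin{theorem}[No welfare ties in H\"older games]\label{thm:positive}
Let \(2<s<3\). The set \(\G\cap\U^s\) is open, dense, and prevalent in \(\U^s\). Each of its games has finitely many mixed Nash equilibria. All are finitely supported and regular, and no two have the same welfare.
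\end{theorem}

\begin{proof}
The games having stationary profiles with arbitrarily many, or infinitely many, support points form a Borel set. It is shy by Proposition~\ref{prop:support}. For each \(\mathbf m\), the games with a degenerate zero in \(\Theta_{\mathbf m}\) form an \(F_\sigma\) set, which is shy by Lemma~\ref{lem:sard}.

A game outside these sets lies in \(\Reg\). Indeed, if the inclusion \eqref{eq:stationary} were strict, adding an unused point with weight zero would give a degenerate zero. By Lemma~\ref{lem:stable}, \(\Reg=\bigcup_m\Reg_m\). Each Borel set \((\Reg_m\setminus\G)\cap\U^s\) is shy by Lemma~\ref{lem:ties}. So \(\U^s\setminus\G\) is covered by countably many shy sets. Openness and finiteness come from Lemma~\ref{lem:stable}, and density follows from prevalence.
\end{proof}

\begin{corollary}[The best equilibrium]
For \(2<s<3\), a prevalent set of games in \(\U^s\) has exactly one mixed Nash equilibrium of maximal welfare.
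\end{corollary}

\begin{proof}
An equilibrium exists by Glicksberg's theorem~\cite{glicksberg}. Apply Theorem~\ref{thm:positive}.
\end{proof}

\section{Persistent welfare ties}\label{sec:negative}

\subsection{Absorbing perturbations}

A \emph{system of dials} consists of a countable set \(\Lcal\), an owner \(o(l)\in\{1,\dots,n\}\) and a continuous function \(\psi_l\) on \(X\) for each \(l\in\Lcal\), and a continuous map \(b\mapsto\mu^b\) from \([-1,1]^{\Lcal}\) to profiles, such that
\[
\int\psi_l\,d\mu^b_{o(l)}=b_l.
\]
We assign disjoint sets of dials \(\Lcal_1,\dots,\Lcal_n\) to the players. No dial is assigned to its owner, and at least one dial is left unassigned.

\begin{lemma}[Absorption]\label{lem:dials}
Let \(g_l\) and \(\Lambda_i\) be continuous functions on \(X\), with \(\Lambda_i=0\) on \(\supp\mu_i^b\) for every \(b\). Suppose that the series
\begin{equation}\label{eq:base}
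u_i(x):=\sum_{l\in\Lcal_i}g_l(x_i)\,\psi_l(x_{o(l)})-\Lambda_i(x_i)
\end{equation}
converge uniformly. Let \(p\) be a game and \(v\in\R^n\). Suppose there are continuous \(c_l:[-1,1]^{\Lcal}\to[-1,1]\) such that, for all \(i\) and \(b\),
\begin{equation}\label{eq:expand}
\Bigl|V_i^{p,\mu^b}-v_i-\sum_{l\in\Lcal_i}c_l(b)\,g_l\Bigr|\le\Lambda_i\quad\text{on }X.
\end{equation}
Then \(u+p\) has uncountably many Nash equilibria with payoff vector \(v\).
\end{lemma}

\begin{proof}
Fix the unassigned coordinates of \(b\) arbitrarily. The Schauder--Tychonoff theorem gives values of the others with \(b_l=-c_l(b)\) for every assigned \(l\). Since
\[
V_i^{u+p,\mu^b}=V_i^{p,\mu^b}+\sum_{l\in\Lcal_i}b_lg_l-\Lambda_i,
\]
\eqref{eq:expand} shows that this function is at most \(v_i\), with equality on \(\supp\mu_i^b\). Different values of the unassigned coordinates give different profiles.
\end{proof}

\subsection{Application to smooth and finite-dimensional probes}

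\begin{theorem}[Persistent welfare ties]\label{thm:negative}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] \(s=\infty\), and \(Q\) is a bounded subset of \(\U^\infty\);
\item[(b)] \(2\le s<t<\infty\), and \(Q\) is a bounded subset of \(\U^t\);
\item[(c)] \(2\le s<\infty\), and \(Q\) is a bounded subset of a finite-dimensional subspace of \(\U^s\).
\end{enumerate}
Then there is \(u\in\U^s\) such that, for every \(p\in Q\) and every \(v\in[-1,1]^n\), the game \(u+p\) has uncountably many mixed Nash equilibria with payoff vector \(v\).
\end{theorem}

\begin{proof}
In each case we choose the data in \eqref{eq:base} independently of \(p\) and \(v\), and apply Lemma~\ref{lem:dials}. The map \(b\mapsto\mu^b\) will be continuous in total variation, which makes the coefficients \(c_l\) continuous. Constants may depend on \(Q\), but not on \(p,v,b\).

\emph{Case (a).}
Let \(\varphi_0=1,\varphi_1,\dots\) be the real orthonormal Fourier basis of \(X\), ordered by frequency, so that \(|\varphi_l|\le\sqrt2\) and \(\|\varphi_l\|_{C^r}\le C_r(1+l)^r\). Player \(i\) owns dials \((i,l)\), \(l\ge1\). Let \(\mu_i^b\) have the positive density
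\[
1+\sum_{l\ge1}\frac{b_{(i,l)}}{4l^2}\varphi_l,
\qquad\text{and put}\qquad \psi_{(i,l)}:=4l^2\varphi_l.
\]
Since \(Q\) is bounded in every \(C^r\) norm, the numbers
\[
q_k:=2^{-k}+\sup_{p\in Q,\ i,\ x_{-i}}\Bigl|\int p_i(x_i,x_{-i})\varphi_k(x_i)\,dx_i\Bigr|
\]
decay faster than every power of \(k\). For \(k\ge0\), assign dial \((i+1,2k+2)\) to player \(i\), with the function \(q_k\varphi_k\). Take \(\Lambda_i=0\). The Fourier expansion of \(V_i^{p,\mu^b}-v_i\) gives \eqref{eq:expand}, and \eqref{eq:base} converges in every \(C^r\).

\emph{Case (b).}
Choose \(\gamma\) with \(\gamma(t-s)>s+3\). Put \(z_k:=k^{-\gamma}e_1/8\) and \(\ell_k:=\kappa k^{-\gamma-1}\), with \(\kappa>0\) so small that \(\ell_k\le|z_k|/2\) and the cubes \(|x-z_k|\le\ell_k\) are disjoint. Write \(y_k:=(x-z_k)/\ell_k\) and \(\chi_k(x):=\chi(y_k)\). Player \(i\) again owns dials \((i,l)\), \(l\ge1\). With \(m_l:=3/(\pi l)^2\), set
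\[
\mu_i^b:=\sum_{l\ge1}m_l\bigl((1+b_{(i,l)})\delta_{z_{2l-1}}+(1-b_{(i,l)})\delta_{z_{2l}}\bigr),
\qquad
\psi_{(i,l)}:=\frac{\chi_{2l-1}-\chi_{2l}}{2m_l}.
\]

The functions \(F:=V_i^{p,\mu^b}-v_i\) are bounded in \(C^t\). Subtract \(\chi\) times the Taylor polynomial of \(F\) at zero of degree \(\lfloor t\rfloor\). The result \(F_1\) satisfies \(\|D^jF_1(x)\|\le C|x|^{t-j}\) for \(j\le2\). For every \(k\), subtract \(\chi_k\) times the affine Taylor polynomial of \(F_1\) at \(z_k\). The result \(F_2\) satisfies \(|F_2|\le C|x|^t\) everywhere, and \(|F_2|\le C|x|^t\|y_k\|^2\) where \(|y_k|\le1/8\). Hence, for large \(C\),
\[
|F_2|\le\Lambda_i:=C\varrho(x)^t\Bigl(1-\sum_k\chi(y_k)e^{-\|y_k\|^2}\Bigr).
\]
This function vanishes at zero and at every \(z_k\). It lies in \(C^s\), because \(\varrho^t\) does and the \(k\)th term has \(C^s\) norm \(O(k^{-\gamma t+(\gamma+1)s})\).

List the functions used in the subtractions: first the finitely many \(\chi(x)x^\beta\), then \(\chi_k\) and the \(d\) coordinates of \(\chi_ky_k\), for \(k=1,2,\dots\). The \(k\)th function in this list has coefficient at most \(Ck^{-\gamma t}\) in absolute value. Assign dial \((i+1,2k)\) to player \(i\), with \(Ck^{-\gamma t}\) times that function. Then \eqref{eq:expand} holds. The \(k\)th term of \eqref{eq:base} has \(C^s\) norm \(O(k^{2-\gamma t+(\gamma+1)s})\), which is summable.

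\emph{Case (c).}
Choose \(p^1,\dots,p^D\in\U^s\) such that every \(p-v\) is a linear combination of them with coefficients in \([-1,1]\). Let \(r:=\lfloor s\rfloor\), and let \(N\) be the number of multi-indices \(\beta\) of order at most \(r\) in \(d\) variables. Fix an integer
\[
K>D(N+1)+(d+1)(n-2),\qquad\text{and put}\qquad\tau:=1/(8K).
\]
For a word \(w\) of length \(j\ge0\) in the letters \(1,\dots,2K\), define
\[
z_w:=\sum_{a=1}^jw_a\tau^ae_1,\qquad
m_w:=\tfrac12(4K)^{-j},\qquad
\chi_w(y):=\chi\bigl(\tau^{-j-1}(y-z_w)\bigr).
\]
The masses \(m_w\) sum to one. Distinct words of lengths \(j\le\tilde j\) have points at distance at least \(\tau^{j+1}/2\), so the \(\chi_w\) have disjoint supports.

Players \(1\) and \(2\) each own \(K\) dials at every word \(w\). The \(a\)th of them, set to \(b_l\), gives the points of the one-letter extensions \(w^+:=(w,2a-1)\) and \(w^-:=(w,2a)\) the masses \((1\pm b_l)m_{w^\pm}\). Its function is \(\psi_l:=(\chi_{w^+}-\chi_{w^-})/(2m_{w^+})\). The empty word keeps mass \(1/2\). The points of \(w\) and all its extensions lie within \(\tau^j\) of \(z_w\) and have total mass at most \(4m_w\). All other players choose the action \(0\).

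Fix \(i\in\{1,2\}\) and one of the games \(p^1,\dots,p^D\). Let \(F(x,y)\) be player \(i\)'s payoff in it, where \(x\) is that player's action, \(y\) is the action of player \(3-i\), and the remaining actions are \(0\). Let \(F_j\) be the convolution of \(F\), at scale \(\tau^j\), with a smooth compactly supported kernel of integral one whose moments of orders \(1,\dots,r\) vanish. Then \(\|F_j\|_{C^s}\le C\), and Taylor's formula gives
\begin{equation}\label{eq:mollify}
\|D^k(F-F_j)\|_\infty\le C\tau^{j(s-k)}\quad(k\le r),\qquad
\|D^kF_j\|_\infty\le C_k\tau^{j(s-k)}\quad(k>r).
\end{equation}
If \(s\) is an integer, uniform continuity of \(D^sF\) improves these constants to \(o(1)\) as \(j\to\infty\).

For \(w\) of length \(j\), let \(P_w(x,\cdot)\) be the Taylor polynomial of \(F_j(x,\cdot)\) at \(z_w\) of degree \(r\). Let \(w'\) be \(w\) without its last letter, with \(P_{w'}:=0\) if \(w\) is empty. Define functions of \(x\) by
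\[
(P_w-P_{w'})(x,y)=\sum_\beta\Bigl(\frac{y-z_w}{\tau^j}\Bigr)^{\beta}E_{w,\beta}(x),
\qquad E_{w,*}:=(F-F_j)(\cdot,z_w).
\]
For \(j\ge1\), the difference \(P_w-P_{w'}\) is the Taylor polynomial of \(F_j-F_{j-1}\) at \(z_w\), plus the difference between the Taylor polynomials of \(F_{j-1}\) at \(z_w\) and \(z_{w'}\). By \eqref{eq:mollify}, \(\|D^kE_{w,\beta}\|_\infty\le C\tau^{j(s-k)}\) for \(k\le r+1\). Thus each of the \(N+1\) functions \(E\) attached to \(w\) satisfies
\begin{equation}\label{eq:E}
\|D^kE\|_\infty\le C\tau^{j(s-k)}\quad(k\le r),\qquad \|E\|_{C^s}\le C,
\end{equation}
again with \(o(1)\) in place of \(C\) if \(s\) is an integer.

At each atom \(y=z_w\), the differences of Taylor polynomials telescope along the prefixes of \(w\) to \(F_j(\cdot,z_w)\). Integrating gives
\[
\int F(\cdot,y)\,d\mu^b_{3-i}(y)=\sum_w\Bigl(\sum_\beta I_{w,\beta}(b)E_{w,\beta}+I_{w,*}(b)E_{w,*}\Bigr).
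\]
Here \(I_{w,\beta}\) is the integral of \(((y-z_w)/\tau^j)^\beta\) over the points of \(w\) and its extensions, and \(I_{w,*}\) is the mass of \(z_w\). All are at most \(4m_w\) in absolute value.

For each of the \(D\) games and each of the \(N+1\) functions \(E\) attached to \(w\), assign to player \(i\) one of player \(3-i\)'s dials at \(w\), with \(g_l:=4m_wE\). Then \eqref{eq:expand} holds with \(\Lambda_i=0\). The terms of \eqref{eq:base} are
\[
8K\,E(x)\bigl(\chi_{w^+}(y)-\chi_{w^-}(y)\bigr).
\]
They have disjoint supports. By \eqref{eq:E}, they are bounded in \(C^s\) and tend to zero in \(C^r\). So the series converges in \(C^r\). Its sum lies in \(C^s\), since a H\"older quotient involves at most two terms.

For \(i\ge3\), subtract from \(V_i^{p,\mu^b}-v_i\) its affine Taylor polynomial at zero, multiplied by \(\chi\). The remainder is at most \(\Lambda_i:=C\varrho^2\) in absolute value. Assign to player \(i\) a further \(d+1\) of player \(1\)'s dials at the empty word, with the functions \(C\chi(x)\) and \(C\chi(x)x_a\). The choice of \(K\) leaves dials unassigned.
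\end{proof}

\begin{corollary}[Failure of prevalence]\label{cor:notprevalent}
Neither finiteness of the set of mixed Nash equilibria nor absence of welfare ties between them is prevalent in \(\U^\infty\). Neither is finitely prevalent in any \(\U^s\), \(2\le s\le\infty\).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:negative}(a) or (c) to the support of the proposed probe.
\end{proof}

\begin{remark}[Scope]
We do not decide prevalence in \(\U^s\) for \(s=2\) or \(3\le s<\infty\). By Theorem~\ref{thm:negative}, a successful probe there would have to be infinite-dimensional and could not take its values in any \(\U^t\) with \(t>s\). Equilibria that put mass on the boundary of a strategy set are not treated.
\end{remark}

\section{Generalizations}\label{sec:general}

\subsection{Genericity in smoother classes}

The failure in Corollary~\ref{cor:notprevalent} takes place on a nowhere dense set.

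\begin{proposition}[Genericity]\label{prop:generic}
If \(s\ge2\) is an integer or \(s=\infty\), then \(\G\cap\U^s\) is open and dense in \(\U^s\).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:stable}, it suffices to approximate a game \(u\) whose payoffs are trigonometric polynomials. All functions \(V_i^{u,\mu}\) then lie in a linear space \(E\) of some finite dimension \(k\). Let \(p_i(x_i)\) be trigonometric polynomials of a large fixed degree. The requirement that \(g+p_i\), with \(g\in E\), have \(k+2\) distinct critical points with a common value imposes \((k+2)d+k+1\) equations on \((k+2)d+k\) unknowns. By interpolation and parametric transversality, it has no solution for almost every \(p\).

For such \(p\), the sets on the right of \eqref{eq:stationary} have at most \(k+1\) points. Lemma~\ref{lem:sard}, applied to finitely many \(\mathbf m\), gives \(u+p\in\Reg\) for almost every \(p\). Lemma~\ref{lem:ties} finishes the proof.
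\end{proof}

\subsection{Weighted welfare and individual payoffs}

\begin{proposition}[No ties for fixed weights]
For each fixed \(\lambda\in\R^n\setminus\{0\}\), Theorem~\ref{thm:positive} holds with \(W\) replaced by \(\sum_i\lambda_iv_i\). In particular, for \(2<s<3\) and a prevalent set of games in \(\U^s\), no player is indifferent between two distinct mixed equilibria.
\end{proposition}

\begin{proof}
Only Lemma~\ref{lem:ties} changes. Add to each \(u_i\) a trigonometric polynomial in \(x_{-i}\) of large fixed degree. A tie between stationary profiles \(\mu\ne\nu\) survives all such changes only if \(\lambda_i(\mu_{-i}-\nu_{-i})=0\) for every \(i\). Then \(\lambda\) has a single nonzero entry \(i\), we have \(\mu_{-i}=\nu_{-i}\), and player \(i\) has the same payoff at both profiles. The whole segment between them is then stationary, contrary to Lemma~\ref{lem:stable}. For the last claim, intersect the prevalent sets for the \(n\) unit vectors.
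\end{proof}

\subsection{Open strategy sets}

In this subsection only, \(X\) is a nonempty open subset of \(\R^d\), as in \cite{nehzati}, and \(\U^s\) has the topology of \(C^s\) convergence on compact sets. We consider equilibria with compact supports.

\begin{proposition}[Open strategy sets]\label{prop:open}
For \(2<s<3\), a prevalent set of games in \(\U^s\) has the following properties. Every compactly supported equilibrium is finitely supported, no two of them tie in welfare, and each compact subset of \(X\) supports only finitely many. Cases (b) and (c) of Theorem~\ref{thm:negative} also hold, with compactly supported equilibria.
\end{proposition}

\begin{proof}
Fix a compact \(Y\subseteq X\), and rescale so that \(Y\subseteq(-1/2,1/2)^d\). Multiplying \(u\) by a cutoff and periodizing gives a game on the torus that agrees with \(u\) near \(Y^n\). The two games have the same stationary profiles supported in \(Y\), with the same payoffs. The periodic lift of the probe from Theorem~\ref{thm:positive} therefore almost surely makes these profiles finitely supported, finite in number, and distinct in welfare. The set of games where this fails is Borel, by the argument following Proposition~\ref{prop:support}, and hence is shy. Exhaust \(X\) by countably many compact sets.

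For the last claim, translate and rescale so that \([-1,1]^d\subseteq X\). Cut off and periodize the elements of \(Q\) without changing them on \([-2/5,2/5]^{nd}\). The equilibria constructed in cases (b) and (c) are supported in \([-1/3,1/3]^d\). Lift the base game to \(X^n\). From \(u_i\), subtract a smooth nonnegative function of \(x_i\) that vanishes on \([-1/3,1/3]^d\) and is large enough outside \([-2/5,2/5]^d\) to make every deviation there unprofitable. Such a function exists because \(Q\) is uniformly bounded on compact sets.
\end{proof}

In particular, in the space \(C^2(X^n,\R)^n\) of \cite{nehzati} with \(n\ge2\), no finite-dimensional probe separates the welfare of mixed equilibria.

\section{Arbitrarily small augmentation}\label{sec:augmentation}

Let \(X\) be the torus again. The two theorems together determine how smooth a perturbation can be if it is to work for every base game in a given H\"older class.

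\begin{corollary}[The smoothness threshold]
Let \(2<s<3\) and \(2\le t\le\infty\).
\begin{enumerate}
\item[(i)] If \(t\le s\), then for every \(\varepsilon>0\) there is a random \(p\in\U^t\), with \(\|p\|_{C^t}\le\varepsilon\), such that \(\Pr(u+p\in\G)=1\) for every \(u\in\U^s\).
\item[(ii)] If \(t>s\), then for every random \(p\in\U^t\) and every \(\varepsilon>0\) there is \(u\in\U^s\) such that, on an event of probability at least \(1-\varepsilon\), the game \(u+p\) has uncountably many mixed Nash equilibria with the same welfare.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take a small positive multiple of a probe for Theorem~\ref{thm:positive}. It is still a probe, because \(\G\) is invariant under positive scaling. For (ii), we may assume \(t<\infty\). Choose a ball \(Q\subseteq\U^t\) containing \(p\) with probability at least \(1-\varepsilon\), and apply Theorem~\ref{thm:negative}(b).
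\end{proof}

\end{document}
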